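# RANDOM PRIORS THAT CONCENTRATE CAN BE COPIED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random prior signals novelty when a predictor, fitted to it on the training data, fails to reproduce it elsewhere. For this to work with every predictor, the prior must be learnable on the seen class and unlearnable on unseen ones. We prove that these requirements conflict for every architecture when classes are randomly placed Gaussians in the latent space of an arbitrary generator. A few rounds of self-training turn any algorithm that learns within classes into one that predicts on an unseen class. The overhead is polynomial and independent of the dimension, even though the classes can be almost disjoint. Consequently, Bayesian uncertainty that vanishes on the seen class also vanishes on the unseen one, at a dimension-free cost. For priors with $H$ random bits, and for all hypothesis classes of VC dimension $H$, error $\varepsilon$ at a distance of $R$ class radii is achievable with $O_R\big((H/\varepsilon)^{(R+2)^2}\big)$ samples. Some priors need $(H/\varepsilon)^{1+R^2-o(1)}$.

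## 1 INTRODUCTION

Fitting random priors is among the cheapest ways to estimate uncertainty in deep learning (Osband et al., 2018; Burda et al., 2018). A predictor is trained to imitate a frozen random network, and its error at a new input is reported as the uncertainty. Ciosek et al. (2020) justified this by two properties. The estimate is *conservative*: for any predictor, its expectation is at least the expected Bayesian posterior variance. It also *concentrates*: it vanishes on the data distribution as the training set grows.

The same authors raised a concern. A predictor might copy the prior, and then report no uncertainty anywhere. Conservatism does not exclude this, because the posterior variance can itself be zero, as happens with a linear prior. They recommended a sufficiently expressive architecture and observed no copying in their experiments. Recent work also addresses the problem by redesigning the prior (Jeong et al., 2026). This leaves a basic question: is there a prior that can be learned on the training distribution but cannot be copied outside it?

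One would expect so. In high dimension, two classes barely overlap, and a prior need not be polynomial, smooth or even continuous. We show that the answer is nevertheless negative when the classes are placed at random, independently of the prior. In that setting, learnability alone forces extrapolation.

**Contributions** Theorem 1 is a black-box reduction from prediction on an unseen class to ordinary learning. Theorem 2 bounds the Bayesian uncertainty on the unseen class using only the learning curve on the seen class, for every bounded or Gaussian prior. Theorems 3 and 4 show that the optimal sample exponent, for finite networks and for VC classes, is $R^2+O(R+1)$. For tight classes, they determine it up to rounding. Two propositions cover moderate shifts and non-Gaussian classes.

## 2 PRELIMINARIES

**Priors** A prior is a jointly measurable random function $f:\mathbb R^K\to\mathbb R^M$. It is *bounded* if it takes values in $[0,1]^M$. It is *Gaussian* if $M=1$ and $f$ is a Gaussian process with variance at most one. The label of an input $x$ is $f(x)$ plus independent $\mathcal N(0,\sigma_A^2I)$ noise. The loss is $\ell(u,v)=\frac1M\|u-v\|^2$.

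Given inputs $X$ and labels $y$, let $\mu_{Xy}$ be the posterior mean and $\sigma^2_{Xy}$ the posterior variance, averaged over outputs. Every predictor $h$ satisfies the identity behind Lemma 1 of Ciosek et al. (2020):

$$\mathrm E\,\ell(f(x),h(x))=\mathrm E\,\sigma^2_{Xy}(x)+\mathrm E\,\ell(\mu_{Xy}(x),h(x)).\tag{1}$$

The first term on the right is the largest uncertainty that can be guaranteed for all predictors.

**Classes** Fix any measurable generator $G:\mathbb R^d\to\mathbb R^K$. The class $P_{c,t}$ with *prototype* $c\in\mathbb R^d$ and *tightness* $t\in[0,1)$ is the law of

$$G(z),\qquad z=tc+\sqrt{1-t^2}\,\xi,\qquad \xi\sim\mathcal N(0,I_d).$$

A *random class* has a standard Gaussian prototype. Its average is the law of $G(\xi)$, which can be any distribution.

The training set $X$ consists of $N$ draws from a random class $P_{c,a}$, with $0<a<1$. The test point $x_\star=G(z_\star)$ comes from an *unseen* random class $P_{c',a}$. The prototypes are jointly Gaussian with cross-covariance $\omega I_d$, where $0\le\omega<1$, so $\omega=0$ describes unrelated classes. All of these variables are independent of $f$. With $b=a\omega$, we have

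$$z_\star=bc+\sqrt{1-b^2}\,g,$$

where $g$ is standard Gaussian and independent of $(c,X)$. The distance $R$ between the class means, in units of the class radius, is given by

$$R^2\triangleq\frac{\mathrm E\|ac-ac'\|^2}{(1-a^2)d}=\frac{2a(a-b)}{1-a^2}.\tag{2}$$

The classes are easy to tell apart. If $G$ is the identity, the inner product with a single training point concentrates at $a^2d$ on the seen class and at $abd$ on the unseen class. Thresholding it has error $e^{-\Omega(d)}$.

**Learning curves** For a learning algorithm $A$, let $\mathrm{err}_A(N,t)$ be its expected loss when the $N$ training points and the test point come from one random class of tightness $t$. Let $U(N,t)$ be this quantity for the posterior mean. We compare

$$U_{\rm in}(N)\triangleq U(N,a)\qquad\text{and}\qquad U_{\rm out}(N)\triangleq\mathrm E\,\sigma^2_{Xy}(x_\star).$$

## 3 COPYING A PRIOR BY SELF-TRAINING

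**Intuition** Take $a=\frac12$, $b=0$, the identity generator and noiseless binary labels. Suppose that $A$ has error $H/N$ within any class. Given the test point, create $m$ synthetic inputs

$$w_i=\tfrac12(c+x_\star)+\tfrac1{\sqrt2}\,\xi_i .$$

Conditionally on $c$ alone, each $w_i$ has law $\mathcal N(\frac c2,\frac34I)$, which is exactly the training distribution. A predictor fitted to the real data therefore labels all of them correctly, except with probability $mH/N$.

Now condition on $c+x_\star$ instead. The $w_i$ become an i.i.d. sample with covariance $\frac12I$. Moreover,

$$x_\star=\tfrac12(c+x_\star)+\tfrac12(x_\star-c),$$

where the second term is independent of the first and also has covariance $\frac12I$. So $x_\star$ is one more draw from the same distribution as the $w_i$. If their labels are correct, a second predictor fitted to them errs at $x_\star$ with probability at most $H/m$. Taking $m=\sqrt N$ gives total error $2H/\sqrt N$. Neither the dimension nor the structure of $f$ has played any part.

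**Schedule** More distant classes take more rounds. Put $\theta=\arccos b$ and

$$\kappa\triangleq\min\{n\ge2:\ \cos^n(\theta/n)\ge a\}.\tag{3}$$

We choose angles $\phi_1,\dots,\phi_\kappa$ with sum $\theta$ and $\prod_k\cos\phi_k=a$, as in Lemma 3 (Appendix A.1). Set $\psi_k=\sum_{j\le k}\phi_j$ and $t_k=\prod_{j>k}\cos\phi_j$.

**Algorithm** Algorithm 1 rotates the prototype towards the test point. At each round it tightens the class and shrinks the sample.

```
Algorithm 1  Copying a prior.
function COPY(A, X, y, x⋆)
    sample (c, z⋆) from their conditional law given (X, x⋆)
    g ← (z⋆ − b·c)/√(1 − b²);   r ← ⌊N^(1/κ)⌋
    h ← A(X, y)
    for k = 1 … κ−1 do
        c_k ← cos(ψ_k)·c + sin(ψ_k)·g
        D_k ← r^(κ−k) draws from the class (c_k, t_k)
        h ← A(D_k, h(D_k) + fresh label noise)
    end for
    return h(x⋆)
```

The algorithm uses $a$, $b$ and $G$, but is not told the prototype. Its first line reproduces the true joint law, so the analysis may treat the sampled prototype as the true one. If $G$ is efficiently computable and invertible, this line samples an explicit Gaussian, and the algorithm is efficient whenever $A$ is.

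## 4 THEORETICAL RESULTS

We analyze the reduction first, then apply it to Bayesian uncertainty, and finally determine its sample cost. All proofs are in the appendix.

### 4.1 Learning Implies Extrapolation

A *relay* is a sequence of random datasets $D_0=X,D_1,\dots,D_T=\{x_\star\}$ of fixed sizes, jointly independent of $f$ and of the label noise. Each point $x$ of $D_j$, for $j\ge1$, is assigned a fixed *parent* dataset $D_{p(x)}$ with $p(x)<j$. To run $A$ along the relay, we train on the datasets in order. Each synthetic point is labeled by the predictor trained on its parent, plus fresh label noise. The output $\hat h$ is the prediction at $x_\star$ made by the predictor trained on its parent.

Let $e(x)$ be the expected loss at $x$ when $A$ is trained on $D_{p(x)}$ with *true* labels. The first lemma shows that these errors only add up, with no stability assumption on $A$.

**Lemma 1.** *Let $S=\sum_xe(x)$, summed over all points outside $D_0$. If $\sigma_A>0$, then*

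$$\mathrm E\min\{1,\ell(f(x_\star),\hat h)\}\le C_0S,\qquad C_0\triangleq\max\{2,M/\sigma_A^2\}.$$

*If $\sigma_A=0$, $M=1$, and both $f$ and the predictions are binary, the same holds with $C_0=1$.*

A point $x$ is *matched at tightness $t$* with a dataset $D$ if $(D,x)$ has the law of $|D|+1$ draws from one random class of tightness $t$. A relay is *matched* if every point is matched with its parent. Its *load* is $\sum_x1/|D_{p(x)}|$.

**Lemma 2.** *For every $N\ge1$, the following hold.*

*(i) Algorithm 1 defines a matched relay with all tightnesses in $[a,1)$ and load at most $2\kappa N^{-1/\kappa}$. Moreover, $\kappa\le\frac54R^2+3$.*

*(ii) There is an integer $\kappa'\le\min\{\kappa,(R+2)^2\}$, depending only on $a$ and $b$, and a matched relay with load at most $2\kappa'N^{-1/\kappa'}$.*

**Theorem 1 (Black-Box Copying).** *Let $f$ be bounded and $\sigma_A>0$. Suppose that $A$ predicts in $[0,1]^M$ and that $\mathrm{err}_A(m,t)\le H/m$ for all $m\ge1$ and $t\in[a,1)$. Then Algorithm 1 calls $A$ exactly $\kappa$ times and satisfies*

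$$\mathrm E\,\ell(f(x_\star),\hat h)\le2C_0\,\kappa\,H\,N^{-1/\kappa}.\tag{4}$$

*If the assumption holds for all $t\in[0,1)$, another relay achieves (4) with $\kappa'$ in place of $\kappa$.*

The prior may be a point mass, so the theorem also applies to a fixed target function.

### 4.2 Concentration Spreads to Unseen Classes

For Bayesian uncertainty, an assumption about the actual training distribution is enough.

**Theorem 2.** *Let $f$ be bounded or Gaussian, and let $\sigma_A>0$.*

*(i) If $U_{\rm in}(N)\le H/N$ for all $N\ge1$, where $H\ge1$, then*

$$U_{\rm out}(N)\le C\,\kappa\,H\,N^{-1/\kappa}\log(eN),\tag{5}$$

*where $C$ depends only on $M$ and $\sigma_A$.*

*(ii) For every sequence $\alpha(N)\to0$ there is a sequence $\beta(N)\to0$, depending only on $\alpha,\kappa,M,\sigma_A$, such that $U_{\rm in}\le\alpha$ implies $U_{\rm out}\le\beta$.*

The content of the theorem is its uniformity in the prior, the generator and the dimension. A change of measure between the two classes would cost a factor $e^{\Theta(d)}$.

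### 4.3 The Sample Cost of Copying

A prior *has $H$ bits* if it is supported on at most $2^H$ functions. A network with $W$ random single-precision weights has $32W$ bits, whatever its architecture. Such priors need no further assumption, and the labels may be noiseless.

**Theorem 3.** *(i) If $f$ is bounded and has $H$ bits, and $0\le\sigma_A^2\le M/8$, then*

$$U_{\rm out}(N)\le18\,\kappa'H\,N^{-1/\kappa'}.$$

*(ii) Let $\mathcal F$ be a binary class of VC dimension $H$, subject to the usual measurability conditions. With noiseless labels, there is a learner whose error probability at $x_\star$ is at most $2\kappa'HN^{-1/\kappa'}$ for every fixed $f\in\mathcal F$.*

**Theorem 4.** *Let $G$ be the identity, $d\ge H\ge1$ and $N\ge2$. There is a binary prior with $H$ bits such that, at every noise level,*

$$U_{\rm out}(N)\ge\gamma_0\min\Big\{1,\ \frac{H\,N^{-1/(1+R^2)}}{\log N}\Big\},\tag{6}$$

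*where $\gamma_0>0$ depends only on $a$ and $b$.*

The support of this prior has VC dimension at most $H$. In both settings of Theorem 3, the worst-case number of samples needed for error $\varepsilon<\gamma_0$ therefore satisfies

$$(H/\varepsilon)^{1+R^2-o(1)}\ \le\ N\ \le\ \big\lceil(18\kappa'H/\varepsilon)^{\kappa'}\big\rceil,\qquad\kappa'\le(R+2)^2,\tag{7}$$

as $H/\varepsilon\to\infty$. The exponents agree to leading order in $R$. For tight classes they are closer still. If $R^2$ is fixed and not an integer, then $\kappa'=\lceil1+R^2\rceil$ for all $a$ close enough to one (Appendix A.1).

### 4.4 Moderate Shifts and Non-Gaussian Classes

For moderate shifts, the polynomial overhead disappears and no concentration assumption is needed.

**Proposition 1.** *Let $b=0$ and let $f$ be bounded or Gaussian. If $N\to\infty$ and $a^4d\log N\to0$, there is $N'=(1+o(1))N$ with*

$$U_{\rm out}(N')\le U_{\rm in}(N)+o(1),$$

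*uniformly in $f$, $G$ and $\sigma_A$.*

For example, $a=d^{-1/3}$ places the class means about $d^{1/6}$ standard deviations apart, and the proposition applies up to $N=\exp(d^{1/4})$.

Gaussianity is also inessential. Let the pairs $(c_j,z_j)$, for $j\le d$, be i.i.d. with law $\Pi$, and let a class draw each $z_j$ independently from $\Pi(\cdot\mid c_j)$. Give the unseen class an independent prototype. Write $\Pi_0$ for the product of the marginals of $\Pi$.

**Proposition 2.** *If $\delta\Pi_0\le\Pi\le\Pi_0/\delta$, where $1/\delta\ge2$ is an integer, then Theorem 3 holds with $\kappa'=2^{1/\delta^2}$. If the alphabets are finite and no such $\delta$ exists, then for the identity generator some one-bit prior has $\inf_NU_{\rm out}(N)>0$.*

## 5 PRACTICAL CONCLUSIONS FROM THE THEORY

**Architecture Delays Copying** At a fixed distance $R$, enlarging the prior postpones copying only polynomially. Hashing or cryptographic layers do not avoid Theorem 1, because an efficient predictor that meets its assumption yields an efficient copier.

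**What Detects an Unseen Class** Once $U_{\rm out}$ is small, any large uncertainty on the unseen class comes from the second term of (1). That term measures how far the predictor is from Bayesian inference. This is consistent with the good empirical performance of random priors: a trained network may extrapolate poorly, and the sample sizes in (7) can exceed those used in practice. Our results also concern the size of the uncertainty, and small scores can still rank inputs correctly. But a guarantee of large uncertainty that survives polynomially many samples must restrict the predictor or adapt the prior.

**Priors That Depend on the Data** Independence between $f$ and the prototype is necessary. For the identity generator, multiply a random bit by $\mathbf 1[\langle x,c\rangle<(a+b)d/2]$. This prior is almost always zero on the seen class. It stays uncertain on the unseen class for $e^{\Omega(d)}$ samples.

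## 6 PRIOR WORK

**Random Priors** Ciosek et al. (2020) proved conservatism and concentration, and posed the copying concern that we study. Zanger et al. (2026) relate the method to ensembles and Bayesian inference at infinite width. Jeong et al. (2026) analyze overgeneralization for a Gaussian prior and a neural tangent kernel predictor, and reduce it by changing the spectrum of the prior. Our results limit what any such redesign can guarantee when the predictor is unrestricted.

**Out-of-Distribution Detection** D'Angelo & Henning (2021) argue that the priors induced by common architectures are poorly suited to detection. Zhang et al. (2021) and Fang et al. (2022) give settings in which detection itself is impossible. In our setting detection is easy, and the obstruction applies to Bayesian uncertainty under all priors.

**Learning Under Covariate Shift** Worst-case transfer is impossible (Ben-David et al., 2010). Standard guarantees assume controlled density ratios (Cortes et al., 2010) or a transfer inequality for the hypothesis class (Hanneke & Kpotufe, 2019). The closest positive results use analytic structure. Kalavasis et al. (2024) treat low-degree polynomials, and Adcock et al. (2026) treat particular classes of high-dimensional functions and operators. We replace such structure by a random class location, in the spirit of smoothed analysis (Kalai et al., 2009).

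Reverse hypercontractivity (Borell, 1982) shows that a random class probably gives non-negligible mass to one fixed set. This is not enough for Theorem 3. Already for halfspaces, some hypothesis consistent with the data can be wrong on nearly all of the unseen class.

**Self-Training and Self-Reduction** Retraining along intermediate domains is known as gradual self-training (Kumar et al., 2020), and such domains can be generated (He et al., 2024). Those analyses need regular predictors and small transport steps. Queries that are individually typical but jointly informative come from random self-reductions of polynomials (Beaver & Feigenbaum, 1990; Lipton, 1991). Our relay puts an arbitrary learner in the place of polynomial interpolation. Bounding learning curves by information is standard (Haussler, Kearns & Schapire, 1994).

## 7 CONCLUSIONS

For randomly placed classes, learning a function implies extrapolating it, with a dimension-free polynomial overhead. Hence no choice of prior gives both fast concentration and a lasting guarantee of uncertainty on unseen classes. We determined the sample exponent to leading order in the distance between the classes. Its exact value remains open, and in particular we do not know whether it falls below two for nearby classes.

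## REFERENCES

B. Adcock, S. Brugiapaglia, and X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.

D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. *AISTATS*, 2010.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

Y. Burda, H. Edwards, A. Storkey, and O. Klimov. Exploration by random network distillation. arXiv:1810.12894, 2018.

K. Ciosek, V. Fortuin, R. Tomioka, K. Hofmann, and R. Turner. Conservative uncertainty estimation by fitting prior networks. *ICLR*, 2020.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

F. D'Angelo and C. Henning. On out-of-distribution detection with Bayesian neural networks. arXiv:2110.06020, 2021.

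Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, and F. Liu. Is out-of-distribution detection learnable? *NeurIPS*, 2022.

S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

Y. He, H. Wang, B. Li, and H. Zhao. Gradual domain adaptation: theory and algorithms. *JMLR*, 25, 2024.

M. Jeong, Y. Lee, H. Choi, J. Yang, and S. Han. Mitigating overgeneralization in RND via spectral target design. arXiv:2611.33850, 2026.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

A. Kalavasis, I. Zadik, and M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.

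A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

R. Lipton. New directions in testing. *Distributed Computing and Cryptography*, 1991.

I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

M. Zanger, Y. Wu, P. Van der Vaart, W. Böhmer, and M. Spaan. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.

L. Zhang, M. Goldstein, and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. *ICML*, 2021.

## APPENDIX A PROOFS

### Appendix A.1 Proofs Relating to Relays

**Proof of Lemma 1.** Condition on $f$, all inputs, the labels of $D_0$ and the internal randomness of $A$. Let $P$ be the law of true labels on the synthetic points, and $Q$ the law of the labels produced by the relay. Write $h_j$ for the output of $A$ on $D_j$, viewed as a function of the labels.

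Given the earlier datasets, the label of $x$ is Gaussian with mean $f(x)$ under $P$ and mean $h_{p(x)}(x)$ under $Q$. The chain rule gives

$$\mathrm{KL}(P\|Q)=\frac M{2\sigma_A^2}\sum_{x\text{ synthetic}}\mathrm E_P\,\ell(f(x),h_{p(x)}(x)).$$

Every expectation on the right uses true labels. Let $L\in[0,1]$ be the truncated loss at $x_\star$. The densities satisfy $q\le2p+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. Hence

$$\mathrm E_QL\le2\,\mathrm E_PL+2\,\mathrm{KL}(P\|Q).$$

After removing the conditioning, the right side is at most

$$2e(x_\star)+\frac M{\sigma_A^2}\sum_{x\text{ synthetic}}e(x)\le C_0S.$$

In the binary case, consider the run with true labels. With probability at least $1-S$, all its predictions are correct. On that event, induction over the datasets shows that the actual run is identical to it. ∎

We construct relays in latent space, since applying $G$ preserves matching. Say that a point *has correlation $t$* if it equals $tc+\sqrt{1-t^2}\,g$ for a standard Gaussian $g$ independent of $c$ and the training latents. Thus $z_\star$ has correlation $b$, and any point of correlation $a$ is matched with $X$.

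**Lemma 3.** *Let $z$ have correlation $\cos\theta$, where $0<\theta\le\pi/2$. Let $n\ge2$ and $0<t\le\cos^n(\theta/n)$. From $c$, $z$ and fresh noise, one can build datasets $E_1,\dots,E_{n-1}$ of any prescribed sizes such that, with $E_n=\{z\}$:*

- *every point of $E_1$ has correlation $t$;*
- *for $1\le k<n$, every point of $E_{k+1}$ is matched with $E_k$ at a tightness in $[t,1)$.*

*Proof.* Take $\phi_1=\theta/n-s$, $\phi_n=\theta/n+s$ and all other $\phi_k=\theta/n$. As $s$ ranges over $[0,\pi/2-\theta/n)$, the product $\prod_k\cos\phi_k$ starts at $\cos^n(\theta/n)$ and tends to zero. Choose $s$ so that it equals $t$.

Define $\psi_k=\sum_{j\le k}\phi_j$ and $t_k=\prod_{j>k}\cos\phi_j$. Then $t=t_0\le\dots\le t_{n-1}<t_n=1$. Write $z=\cos\theta\,c+\sin\theta\,g$ and put

$$c_k=\cos\psi_k\,c+\sin\psi_k\,g,\qquad c_k^\perp=-\sin\psi_k\,c+\cos\psi_k\,g.$$

For each $k$, these are independent standard Gaussians. Also $c_0=c$ and $c_n=z$. Let $E_k$ consist of points $t_kc_k+\sqrt{1-t_k^2}\,\xi$, each with its own fresh $\xi$.

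Since $c_{k+1}=\cos\phi_{k+1}\,c_k+\sin\phi_{k+1}\,c_k^\perp$, any point $w\in E_{k+1}$ satisfies

$$w-t_kc_k=t_{k+1}\sin\phi_{k+1}\,c_k^\perp+\sqrt{1-t_{k+1}^2}\,\xi.$$

The right side has law $\mathcal N(0,(1-t_k^2)I)$. For $k\ge1$, it is independent of $(c_k,E_k)$, which proves matching at tightness $t_k$. For $k=0$, we have $c_0^\perp=g$, so it is independent of $c$ and the training latents. ∎

**Proof of Lemma 2.** We begin with three elementary facts. First, by (2),

$$\lambda\triangleq\frac{1-b}{1-a}=1+R^2+\frac{a-b}{1+a},\qquad\text{so}\qquad1<\lambda<R^2+\tfrac32.\tag{8}$$

Second, Bernoulli's inequality gives, for $n\ge2$ and $0<\theta\le\pi/2$,

$$\cos^n(\theta/n)\ge1-\frac{\theta^2}{2n}.\tag{9}$$

Third, with $u=1-\cos\theta\in(0,1]$,

$$u<\theta^2/2\le u(1+u/4).\tag{10}$$

Indeed, $\theta^2/2=2\arcsin^2\sqrt{u/2}=u+u^2/6+\cdots$ has positive coefficients. So $(\theta^2/2-u)/u^2$ is at most its value $\pi^2/8-1<\frac14$ at $u=1$.

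*(i)* Apply Lemma 3 to $z_\star$ with $n=\kappa$, $t=a$ and $|E_k|=r^{\kappa-k}$, where $r=\lfloor N^{1/\kappa}\rfloor\ge\frac12N^{1/\kappa}$. Give $E_1$ the parent $X$. Each of the $\kappa$ levels contributes at most $1/r$ to the load. By (8)–(10),

$$\kappa\le\Big\lceil\frac{\theta^2}{2(1-a)}\Big\rceil\le\Big\lceil\lambda\Big(1+\frac{1-b}4\Big)\Big\rceil\le\tfrac54R^2+3.\tag{11}$$

*(ii)* We use Lemma 3 in stages. Choose $p=2^J$ with $p\le\sqrt\lambda<2p$, and put $b_j=1-2^{-j}(1-b)$. Since $\cos^2(\theta/2)=(1+\cos\theta)/2$, a stage with $n=2$ leads from correlation $b_j$ to correlation $b_{j+1}$. After $J$ such stages, a last stage with

$$n_\star=\Big\lceil\frac{\arccos^2b_J}{2(1-a)}\Big\rceil$$

leads to correlation $a$, by (9). Here $n_\star\ge2$, by (10) and $\lambda/p>1$. Put $\bar\kappa=pn_\star$. By (10) and (8),

$$\bar\kappa\le\lambda+\frac\lambda{4p}+p\le\lambda+\tfrac32\sqrt\lambda\le\big(\sqrt\lambda+\tfrac34\big)^2\le(R+2)^2.$$

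It remains to choose the sizes. Let $r=\lfloor N^{1/\bar\kappa}\rfloor$. Suppose that a stage with parameter $n$ begins with $q$ points that still need parents; initially $q=1$. Apply Lemma 3 to each of them, with $|E_k|=(qr)^{n-k}$. This adds $q(n-1)/(qr)=(n-1)/r$ to the load. The points of the sets $E_1$ now need parents, and their number $q'$ satisfies $q'r=(qr)^n$.

After the last stage, $q'r=r^{\bar\kappa}\le N$. Giving these points the parent $X$ adds at most $1/r$. The total load is at most $(J+n_\star)/r\le\bar\kappa/r$. Listing $X$ first, and later stages before earlier ones, puts each parent before its children. Finally, take $\kappa'=\min\{\kappa,\bar\kappa\}$. ∎

As $a\to1$ with $R$ fixed, (8) gives $b\to1$ and $\lambda\to1+R^2$. For non-integer $R^2$, (11) then gives $\kappa'\le\lceil1+R^2\rceil$ eventually. Theorems 3 and 4 force equality, as claimed after (7).

**Proof of Theorem 1.** For a matched point, $e(x)=\mathrm{err}_A(|D_{p(x)}|,t)\le H/|D_{p(x)}|$. So $S$ is at most $H$ times the load. Since $\ell\le1$, Lemmas 1 and 2 give the result. ∎

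### Appendix A.2 Proofs Relating to Bayesian Uncertainty

We first compare information with variance. Suppose that, given some observations, $f(x)$ has variance $v$, averaged over outputs. The information $I$ that a new label at $x$ carries about $f$ satisfies

$$\gamma v\le I\le\frac M{2\sigma_A^2}\,v,\tag{12}$$

where $\gamma=1-e^{-M/(8\sigma_A^2)}$ for bounded priors and $\gamma=\frac12\log(1+\sigma_A^{-2})$ for Gaussian ones.

For the upper bound, $I$ is at most the expected KL divergence from $\mathcal N(f(x),\sigma_A^2I)$ to the Gaussian with the same covariance centered at the posterior mean. For a Gaussian prior, the lower bound follows from $I=\frac12\log(1+v/\sigma_A^2)$, concavity and $v\le1$.

For a bounded prior, let $u,u'$ be independent posterior draws of $f(x)$. The squared Hellinger distance between their label laws is

$$2\big(1-e^{-M\ell(u,u')/(8\sigma_A^2)}\big)\ge2\gamma\,\ell(u,u'),$$

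so its mean is at least $4\gamma v$. The triangle inequality through the marginal law of the label, together with the bound of squared Hellinger distance by KL divergence, shows that this mean is at most $4I$. This proves (12).

**Lemma 4.** *Under the assumptions of Theorem 2, for all $t\in[a,1)$ and $m\ge0$,*

$$U(m,t)\le\frac M{\gamma\sigma_A^2}\cdot\frac1{m+1}\sum_{i=0}^mU_{\rm in}(i).$$

*Proof.* Let $\tilde c=(a/t)c+\sqrt{1-a^2/t^2}\,g$, with $g$ a fresh standard Gaussian. Draw $m+1$ points from $P_{\tilde c,t}$, with labels $\tilde y$, and $m+1$ points from $P_{c,a}$, with labels $y$. Each point of the first sample is matched with the second sample at tightness $a$. All mutual informations below are conditional on the inputs.

The chain rule, (12) and monotonicity of $U(\cdot,t)$ give

$$I(f;\tilde y)\ge\gamma\sum_{i=0}^mU(i,t)\ge\gamma(m+1)\,U(m,t).\tag{13}$$

Labels are independent given $f$, so

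$$I(f;\tilde y)\le I(f;y)+\sum_iI(f;\tilde y_i\mid y)\le\frac M{2\sigma_A^2}\Big[\sum_{i=0}^mU_{\rm in}(i)+(m+1)U_{\rm in}(m+1)\Big].$$

By monotonicity, the second term in the bracket is at most the first. ∎

**Proof of Theorem 2.** Run the posterior-mean algorithm along a relay. For a bounded prior, (1) and Lemma 1 give $U_{\rm out}\le C_0S$.

For a Gaussian prior, condition on the data and on all randomness of the relay. Then $f(x_\star)$ is Gaussian with variance $v=\sigma^2_{Xy}(x_\star)\le1$. It lies at least $\sqrt v/2$ from $\hat h$ with probability at least $1-1/\sqrt{2\pi}>0.6$. The truncated loss thus has mean at least $v/7$. In both cases,

$$U_{\rm out}\le7C_0S.\tag{14}$$

*(i)* We have $U_{\rm in}(0)\le1$, so $\sum_{i\le m}U_{\rm in}(i)\le2H\log(em)$ for $m\ge1$. By Lemma 4, for $1\le m\le N$ and $t\ge a$,

$$U(m,t)\le\frac{2MH\log(eN)}{\gamma\sigma_A^2\,m}.$$

Now apply (14) to the relay of Lemma 2(i).

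*(ii)* By Lemma 4, $U(m,t)\le\bar\alpha(m)$ for all $t\ge a$, where $\bar\alpha(m)\to0$ depends only on $\alpha$, $M$ and $\sigma_A$. Fix $\varepsilon>0$ and put $m_\kappa=1$. Choose $m_{\kappa-1},\dots,m_1$ in turn so that $m_{k+1}\bar\alpha(m_k)\le\varepsilon/\kappa$. For all large $N$, we also have $m_1\bar\alpha(N)\le\varepsilon/\kappa$. Lemma 3 with these sizes gives $S\le\varepsilon$. None of these choices depends on $f$, $G$ or $d$, so (14) completes the proof. ∎

### Appendix A.3 Proofs Relating to Sample Cost

**Proof of Theorem 3.** *(i)* Adding noise cannot decrease $U_{\rm out}$, so we may assume $\sigma_A^2=M/8$. Then $C_0=8$ and $\gamma=1-e^{-1}$. Inequality (13) holds for any conditionally i.i.d. inputs independent of $f$, and $I(f;\tilde y)\le H\log2$. Hence $U(m,t)\le1.1H/m$ for all $t$. Theorem 1 and (1) give the claim.

*(ii)* For every input distribution and every $f\in\mathcal F$, the one-inclusion graph algorithm has error probability at most $H/(m+1)$ after $m$ i.i.d. examples (Haussler, Littlestone & Warmuth, 1994). Run it along the relay of Lemma 2(ii) and apply the binary case of Lemma 1. ∎

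**Proof of Theorem 4.** For independent fair bits $\zeta_1,\dots,\zeta_H$ and a threshold $\tau$ chosen below, let

$$f(z)=\sum_{j=1}^H\zeta_j\,\mathbf 1[z_j>\tau]\pmod 2.$$

Call coordinate $j$ *new* if it exceeds $\tau$ at the test point and at no training point. If $j$ is new, then $\zeta_j$ affects no label but flips $f(x_\star)$, so the posterior variance is $\frac14$. The coordinates are new independently, with a common probability $p$. Therefore

$$U_{\rm out}\ge\tfrac14\big(1-(1-p)^H\big)\ge\tfrac18\min\{1,Hp\}.$$

To bound $p$, put $s=\sqrt{1-a^2}$ and $u=\sqrt{2\log N}>1$. The pair $(\mu,w)=(ac_j,z_{\star j})$ is a nondegenerate Gaussian, with density proportional to $e^{-q/2}$ for a quadratic form $q$. Also,

$$\mathrm{Var}(w-\mu)=1+a^2-2ab=(1+R^2)s^2.$$

So the minimum of $q$ on the line $w-\mu=su$ is $u^2/(1+R^2)$. It is attained at a point $(u\mu_0,uw_0)$, where $\mu_0$ and $w_0$ depend only on $a$ and $b$.

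Set $\tau=uw_0$. On the square $[u\mu_0-1/u,\,u\mu_0]\times(\tau,\,\tau+1/u]$, we have $q\le u^2/(1+R^2)+O(1)$. This square therefore has probability $\Omega(u^{-2}N^{-1/(1+R^2)})$, with constants depending only on $a$ and $b$.

Independently, all $N$ training noises in coordinate $j$ are at most $u$ with probability at least $1-\frac N2e^{-u^2/2}=\frac12$. When both events occur, every training coordinate is at most $u\mu_0+su=\tau$, so $j$ is new. This proves (6). ∎

### Appendix A.4 Proofs Relating to Other Shifts

**Proof of Proposition 1.** Let $z$ and $g$ be independent standard Gaussians, and use $z$ as the test latent in both experiments. We can realize the mean of the training class as $\mu=a^2z+a\sqrt{1-a^2}\,g$ when the test class is seen, and as $\mu'=ag$ when it is unseen. Then $\mathrm E\|\mu-\mu'\|^2\le2a^4d$. By Markov's inequality, there is a deterministic $\eta\to0$ such that, with probability $1-o(1)$,

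$$\Delta\triangleq\frac{\|\mu-\mu'\|}{\sqrt{1-a^2}}\le\frac\eta{\sqrt{\log N}}.$$

Condition on $(z,g)$ in this event. Let $L$ be the likelihood ratio of the latent class with mean $\mu$ to the one with mean $\mu'$. Under the former, $\log L\sim\mathcal N(\Delta^2/2,\Delta^2)$. So for large $N$, the event $L>e^{3\eta}$ has probability at most $N^{-2}$.

Draw $N'=\lceil e^{3\eta}(N+N^{2/3})\rceil$ points from the class with mean $\mu'$. Keep each with probability $e^{-3\eta}L\,\mathbf 1[L\le e^{3\eta}]$. By Chebyshev's inequality, at least $N$ are kept with probability $1-o(1)$. The first $N$ of them are within total variation $1/N$ of a sample from the class with mean $\mu$.

For fixed inputs, the posterior variance averaged over labels lies in $[0,1]$, and it cannot decrease when inputs are discarded. The claim follows. ∎

**Proof of Proposition 2.** Put $\Pi_t=\Pi_0+t(\Pi-\Pi_0)$. For $t\in[-\delta,1]$, this is a probability law with the same marginals as $\Pi$. For $t\in[0,1]$, it dominates $\delta\Pi_0$. Hence there is a probability law $\Gamma_t$ with

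$$\Pi_t=\delta\Pi_0+(1-\delta)\Gamma_t,\qquad\Pi_{t-\delta^2}=\delta\Pi_{-\delta}+(1-\delta)\Gamma_t.$$

Suppose that a point $z$ has i.i.d. pairs $(c_j,z_j)\sim\Pi_{t-\delta^2}$ and is independent of $X$ given $c$. Mark each coordinate with the conditional probability that its pair came from the component $\Pi_{-\delta}$. Build a dataset from copies of $z$, in each of which the marked coordinates are redrawn independently from their marginal.

Given the marks and the unmarked coordinates, $z$ and its copies are i.i.d. Each copy has i.i.d. pairs of law $\Pi_t$ with $c$, and is independent of $X$ given $c$. This construction replaces a stage with $n=2$ in the proof of Lemma 2(ii), and $1/\delta^2$ such stages lead from $\Pi_0$ to $\Pi$. Both learners in Theorem 3 need only conditionally i.i.d. inputs, so its proof applies.

If the alphabets are finite and no $\delta$ exists, there are symbols $u,v$ with $\Pi(u,v)=0<\Pi_0(u,v)$. Let $f(z)=\zeta\,\mathbf 1[z_1=v]$ for a fair bit $\zeta$. When $c_1=u$ and $z_{\star1}=v$, the labels carry no information about $f(x_\star)$. Thus $U_{\rm out}(N)\ge\frac14\Pi_0(u,v)$ for every $N$. ∎
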